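# The Size of Configuration Models for Railway Track Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Configuration models for the track allocation problem describe the conflict-free sets of trips on a track by a flow. We ask how small an exact linear description of these sets can be on a track with constant headways and no overtaking. For $n$ trips that form $N$ time windows and have at most $k\le N$ running times, the worst-case answer is $\Theta(n+N\log k)$. A flow attains this size, and the lower bound holds for all extended formulations. In particular, the worst-case extension complexity of stable set polytopes of permutation graphs is $\Theta(n\log n)$. For slotted tracks, which include all tracks with unit headways, we also compare flows with arbitrary formulations instance by instance. A configuration digraph within a factor $O(\log\log n)$ of the smallest formulation can be built in polynomial time, and on some slotted tracks every configuration digraph loses a factor of this order.

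**Key words:** track allocation, extended formulations, permutation graphs, alternation bound

## 1 Introduction

The capacity of a railway track can be written into a linear program in two ways. A packing model lists the cliques of conflicting trips. The configuration model of Borndörfer & Schlechte [2007] instead sends a flow through a digraph whose paths are the conflict-free sets. If conflicts are overlaps of time intervals, a track with $n$ trips has at most $n$ maximal cliques, so a description of linear size exists.

This changes when several trains may be on the track at once, provided that they keep their headways and do not overtake, as in Caprara et al. [2002]. There can then be exponentially many maximal cliques, and a digraph with one arc for each possible succession of two trips can have quadratic size. We study the question that this raises: *how large must an exact model of such a track be, and is a configuration digraph the smallest model?*

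The perfection of conflict graphs of single tracks was investigated by Lukac [2004], and Cacchiani et al. [2010] derive timetabling models from comparability graphs. For comparability graphs and their complements, formulations of quadratic size go back to Yannakakis [1991]; see Hu & Laurent [2019] for other perfect graphs. Aprile et al. [2017] prove a lower bound of $\Omega(n\log n)$ for incidence graphs of projective planes by a rectangle covering argument. We know of no earlier superlinear lower bound for tracks without overtaking, or for permutation graphs.

More is known about geometric networks. Gudmundsson et al. [2007] connect any $n$ points in the plane by monotone rectilinear paths using $O(n\log n)$ edges, which readily gives a configuration digraph of that size. Such networks are closely related to binary search trees, see Demaine et al. [2009], and their size is bounded from below by the alternation bound of Wilber [1989]. These lower bounds do not apply to general linear programs.

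Our main contribution is that Wilber's bound is, up to a constant factor, a lower bound on *every* extended formulation of a slotted track. The proof combines the zero pattern of the slack matrix with a dimension count. Together with two constructions, it yields the worst-case size $\Theta(n+N\log k)$ and an $O(\log\log n)$-approximation of the smallest model of each slotted track. The second construction adapts the recursion of Chalermsook et al. [2019]; for search trees, the factor $\log\log n$ is due to Demaine et al. [2007].

We finally show that this factor is necessary, because a compact packing model can be smaller than every configuration digraph. The underlying idea, that rising and falling networks on the same points can differ in size, is taken from Cao et al. [2026], who separate the two signed greedy counts for search trees. We give a self-contained construction in the form needed here and claim no priority for that geometric phenomenon.

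Section 2 fixes the terminology. Section 3.1 constructs small configuration digraphs, Section 3.2 proves the lower bound, and Section 3.3 exhibits the tracks that favor packing models. Section 4 derives the two main theorems.

## 2 The Configuration Polytope

A *track* is given by integer *headways* $\alpha,\beta\ge1$ and a set $A$ of $n$ *trips*. Trip $a$ has an integer departure time $a_1$ and an integer arrival time $a_2>a_1$; its *running time* is $a_2-a_1$. We draw it as the point $(a_1,a_2)$, allowing different trips to have the same times. Trip $b$ can follow trip $a$, written $a\prec b$, if
$$a_1+\alpha\le b_1\quad\text{and}\quad a_2+\beta\le b_2 .$$
Two distinct trips are in *conflict* if neither can follow the other. A *configuration* is a chain of the partial order $\prec$, and a *clique* is an antichain. A *window* is a set of trips with equal running times whose departure times are distinct consecutive integers. Points are compared componentwise, logarithms are binary, and $[p]:=\{1,\dots,p\}$.

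| symbol | description | symbol | description |
|---|---|---|---|
| $n$ | number of trips | $P(A)$ | configuration polytope |
| $N$ | number of windows | $\mathrm{xc}(A)$ | size of a smallest formulation |
| $k$ | bound on the number of running times | $\mathrm{cd}(A)$ | size of a smallest digraph |

Table 1: Notation for a single track.

The *configuration polytope* $P(A)\subseteq\mathbb R^A$ is the convex hull of the incidence vectors $\chi(q)$ of all configurations $q$. An *extended formulation* is a linear system whose solution set projects onto $P(A)$. The *extension complexity* $\mathrm{xc}(A)$ is the least number of inequalities in such a system. In the LP-relaxation of a configuration model, the flow and coupling constraints of a track say precisely that its trip variables lie in $P(A)$. Any extended formulation can therefore replace them without changing the LP-bound.

A *configuration digraph* is an acyclic digraph with a source $s$ and a sink $t$, some of whose arcs are labeled with trips, such that the label sequences of the $st$-paths are exactly the chains of $\prec$, listed in increasing order. A trip may label several arcs. Let $\mathrm{cd}(A)$ be the least number of arcs in such a digraph.

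The unit $st$-flows in a configuration digraph project onto $P(A)$. Moreover, $P(A)$ has dimension $n$, and deleting trips amounts to passing to a face. Hence:

**Observation 1.** *For $\emptyset\ne A'\subseteq A$ we have $n<\mathrm{xc}(A)\le\mathrm{cd}(A)$ and $\mathrm{xc}(A')\le\mathrm{xc}(A)$.*

A track is *slotted* if distinct departure times differ by at least $\alpha$ and distinct arrival times by at least $\beta$. This always holds for $\alpha=\beta=1$. On a slotted track, give each trip a distinct number $\nu(a)$. Sort the trips from *left* to *right* lexicographically by $(a_1,-a_2,\nu(a))$, and from *low* to *high* by $(a_2,-a_1,-\nu(a))$. Then $a\prec b$ if and only if $a$ is left of and below $b$. The conflict graphs of slotted tracks are thus the permutation graphs, and $P(A)$ is the stable set polytope of the conflict graph.

An *arrival tree* $T$ of a slotted track is a binary tree of sets of trips. Its root is $A$, its leaves are the singletons, and each inner node $Z$ is partitioned into two children $Z^-$ and $Z^+$, with $Z^-$ entirely below $Z^+$. The tree is *balanced* if siblings differ in size by at most one.

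List an inner node $Z$ from left to right as $z_1,\dots,z_m$. The pair $(Z,g)$ is an *ascent at $Z$* if $z_g\in Z^-$ and $z_{g+1}\in Z^+$. Let $W(T)$ be the total number of ascents. This is a one-sided version of Wilber's alternation bound.

## 3 Linear Programming Models

### 3.1 Configuration Models

Both of our digraphs start from the same $3n+1$ arcs: an arc $st$ and, for each trip $a$, a path $s,a^-,a^+,t$ whose middle arc is labeled $a$. It remains to add an acyclic unlabeled part in which $a^+$ reaches $b^-$ if and only if $a\prec b$. The result is then a configuration digraph.

Let $w=w_1\dots w_m$ be a word over a linearly ordered alphabet. A *connector* for $w$ is an acyclic digraph with $m$ inputs and $m$ outputs, all distinct, in which input $i$ reaches output $j$ if and only if $i<j$ and $w_i<w_j$. No arc may enter an input or leave an output. The least number $\gamma(w)$ of arcs in a connector obeys three rules.

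- **(C1)** If $w$ uses at most two letters, then $\gamma(w)\le2m$. Take a directed path with one node per position. Join each input with the smaller letter to its node, and each node with the larger letter to its output.
- **(C2)** Partition the alphabet into intervals. Let $w^1,\dots,w^l$ be the subwords formed by the letters of each interval, and let $w^0$ arise from $w$ by replacing each letter by its interval. Then $\gamma(w)\le\sum_{i=0}^l\gamma(w^i)$. Take the union of the connectors, identifying corresponding terminals.
- **(C3)** Let $\bar w$ arise from $w$ by contracting each run of equal letters. Then $\gamma(w)\le\gamma(\bar w)+2m$. Attach each terminal to the corresponding terminal of its run.

Repeated halving of the alphabet with (C1) and (C2) gives
$$\gamma(w)\le2m\lceil\log l\rceil\quad\text{if $w$ uses at most $l$ letters.}\tag{1}$$
The first construction pays this logarithm once per window instead of once per trip.

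**Lemma 1.** *If $A$ is partitioned into $N$ windows and has at most $k$ running times, then*
$$\mathrm{cd}(A)\le 11n+1+16N\lceil\log 2k\rceil .$$

*Proof.* Let $X$ be the set of all points $a$ and $a+(\alpha,\beta)$, $a\in A$. Introduce a node for each point of $X$. For each trip $a$, add an arc from $a^+$ to the point $a+(\alpha,\beta)$ and an arc from the point $a$ to $a^-$. It suffices to ensure that $u\in X$ reaches $v\in X$ if and only if $u\le v$.

Join each point to the next larger point of $X$ in its row, in its column, and on its diagonal of slope one. This takes at most $6n$ arcs.

Let $X'$ consist of the points $u\in X$ for which $u+(1,1)$ or $u-(1,1)$ is not in $X$. Then $|X'|\le4N$, and $\delta(u):=u_2-u_1$ takes at most $2k$ values. Add two connectors on $X'$:

- one for the letters $\delta(u)$, listed by nondecreasing $u_1$;
- one for the letters $-\delta(u)$, listed by nondecreasing $u_2$.

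Identify the input and the output of each position with its point. If either connector leads from $u$ to $v$, then $u\le v$ and $u\ne v$. So no cycles or wrong connections arise.

Conversely, let $u\le v$. We find a path by induction on $\|v-u\|_1$. If the points share a row, column, or diagonal, we are done. Otherwise $u+(1,1)\le v$. If $u+(1,1)$ or $v-(1,1)$ belongs to $X$, use a diagonal arc and induction. In the remaining case $u,v\in X'$. The first connector then provides a path if $\delta(u)<\delta(v)$, and the second does so if $\delta(u)>\delta(v)$. The arc count follows from (1). ∎

The second construction adapts to the individual track.

**Lemma 2.** *Let $T$ be a balanced arrival tree of a slotted track with $n\ge4$ trips. A configuration digraph with $O((n+W(T))\log\log n)$ arcs can be built in polynomial time.*

*Proof.* Consider any word $w$ of length $m$ over the leaves of an ordered binary tree. For each inner node, take the subword of the letters below it and count how often it switches between the two children. Let $\mathrm{alt}(w)$ be the sum of these counts. We claim that
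$$\gamma(w)\le2m+8j\,\mathrm{alt}(w)\quad\text{if the tree has height at most }2^j .$$

For $j=0$ this is (C1), and for constant words it is trivial. Otherwise, any two consecutive letters of $\bar w$ give a switch at their lowest common ancestor. Hence $|\bar w|\le\mathrm{alt}(w)+1\le2\,\mathrm{alt}(w)$.

Cut the tree at depth $2^{j-1}$ and apply (C2) to $\bar w$. The resulting words belong to trees of height at most $2^{j-1}$. Their lengths sum to $2|\bar w|$, and their values of $\mathrm{alt}$ sum to $\mathrm{alt}(\bar w)=\mathrm{alt}(w)$. By (C3) and induction,
$$\gamma(w)\le 2m+4|\bar w|+8(j-1)\,\mathrm{alt}(w)\le2m+8j\,\mathrm{alt}(w).$$

Now let $w$ list the trips from left to right, as letters ordered from low to high. A connector for $w$, with inputs $a^+$ and outputs $a^-$, completes the digraph. At each node of $T$ the number of switches is at most twice the number of ascents plus one, so $\mathrm{alt}(w)\le2W(T)+n$. Take $j=\lceil\log\lceil\log n\rceil\rceil$. All steps can be carried out in polynomial time. ∎

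### 3.2 General Extended Models

Fix a slotted track and an arrival tree $T$. Let $I$ be the set of all ascents, and let $I(Z)$ be the set of ascents at nodes contained in $Z$. To each ascent $i=(Z,g)$, with $Z$ listed as $z_1,\dots,z_m$, we assign a configuration $q_i$ and a clique $c_i$.

The configuration has a core $K_i:=K_i^-\cup K_i^+$, where
$$K_i^-:=\{z_l: l\le g,\ z_l\text{ is the lowest of }z_l,\dots,z_g\}\subseteq Z^-,$$
$$K_i^+:=\{z_l: l> g,\ z_l\text{ is the highest of }z_{g+1},\dots,z_l\}\subseteq Z^+.$$
The core rises from left to right, so it is a chain. Let $u_i\in Z^-$ be its first element and $v_i\in Z^+$ its last.

For a trip $a$, let $B(a)$ be the set of trips obtained from $a$ by repeatedly moving to the highest $\prec$-predecessor, as long as there is one. Define $F(a)$ in the same way by moving to the lowest $\prec$-successor. Neither set contains $a$. Put
$$q_i:=B(u_i)\cup K_i\cup F(v_i),\qquad q_i^+:=K_i^+\cup F(v_i).$$

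For the clique, let $h$ be the largest index with $z_{g+1},\dots,z_h\in Z^+$, and let
$$C_i:=\{z_l: l\le h,\ z_l\text{ is the highest of }z_l,\dots,z_h\}\cup\{z_l: l>h,\ z_l\text{ is the lowest of }z_{h+1},\dots,z_l\}.$$
The first part lies in $Z^+$. The second, which may be empty, lies in $Z^-$. Thus $C_i$ falls from left to right. Let $u_i'$ and $v_i'$ be its leftmost and rightmost elements. We obtain $c_i$ by adding to $C_i$

- the $\prec$-minimal elements among the trips left of and above $u_i'$, and
- the $\prec$-maximal elements among the trips right of and below $v_i'$.

The set $c_i$ is an antichain.

**Lemma 3.** *Let $i=(Z,g)$ and $j=(Z',g')$ be ascents.*

(a) *If $Z\cap Z'=\emptyset$, then $|q_i\cap c_j|=1$.*

(b) *If $Z=Z'$, then $|q_i\cap c_j|=1$, and the common trip lies in $q_i^+$ if and only if $g\le g'$.*

*Proof.* A chain and an antichain share at most one trip, so it suffices to exhibit one.

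(a) Suppose that $Z$ is above $Z'$. Then $u_i$ is above $u_j'$. Let $b$ be the lowest trip of $\{u_i\}\cup B(u_i)$ that is above $u_j'$. By the definition of $B$, no predecessor of $b$ is above $u_j'$. If $b$ is right of $u_j'$, then $u_j'$ is its highest predecessor, and $u_j'\in q_i\cap c_j$. If $b$ is left of $u_j'$, it is minimal among the trips left of and above $u_j'$, and $b\in q_i\cap c_j$. If $Z$ is below $Z'$, reverse both directions and use $v_i$, $F$, and $v_j'$.

(b) Let $h$ be the index used to define $C_j$. If $g\le g'$, then $g<h$, and the highest of $z_{g+1},\dots,z_h$ lies in $K_i^+\cap C_j$. If $g>g'$, then $g>h$ because $z_g\in Z^-$, and the lowest of $z_{h+1},\dots,z_g$ lies in $K_i^-\cap C_j$. ∎

We use the factorization theorem of Yannakakis [1991] in the following form. If a polytope of positive dimension has extension complexity $e$, then the matrix of slacks of finitely many valid inequalities at finitely many of its points is a sum of $e$ nonnegative matrices of rank at most one.

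**Lemma 4.** *Every arrival tree $T$ of a slotted track satisfies*
$$W(T)\le2\,\mathrm{xc}(A)+3n\le5\,\mathrm{xc}(A).$$

*Proof.* Let $e:=\mathrm{xc}(A)$. The clique inequalities are valid for $P(A)$, so there are functions $\varphi_\rho,\psi_\rho:I\to\mathbb R_+$, $\rho\in[e]$, with
$$1-|q_i\cap c_j|=\sum_{\rho=1}^e\varphi_\rho(i)\psi_\rho(j)\qquad\forall i,j\in I.\tag{2}$$
Lemma 3 and nonnegativity give
$$\varphi_\rho(i)\psi_\rho(j)=0\quad\text{if the nodes of $i$ and $j$ are equal or disjoint.}\tag{3}$$

Say that $\rho$ *straddles* the node $Z$ if $\psi_\rho$ is positive on some ascent at $Z$, and $\varphi_\rho$ is positive somewhere on $I(Z^-)$ and somewhere on $I(Z^+)$. Each $\rho$ straddles at most one node. Indeed, two distinct inner nodes can be named $Z,Z'$ such that $Z'$ is disjoint from $Z^-$ or from $Z^+$. Straddling both would then contradict (3).

Consider the following homogeneous system in the unknowns $\lambda_i\in\mathbb R$, $i\in I$:
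$$
\begin{array}{lll}
\text{(i)}&\displaystyle\sum_{i\in I}\lambda_i\varphi_\rho(i)=0&\forall\rho\in[e]\\[2mm]
\text{(ii)}&\displaystyle\sum_{i\in I(Z^+)}\lambda_i\varphi_\rho(i)=0&\forall\rho,Z\text{ such that $\rho$ straddles }Z\\[2mm]
\text{(iii)}&\displaystyle\sum_{i:\,u_i=a}\lambda_i=\sum_{i:\,a\in K_i}\lambda_i=\sum_{i:\,v_i=a}\lambda_i=0&\forall a\in A.
\end{array}
$$
It has $W(T)$ unknowns and at most $2e+3n$ equations. We show that it has only the zero solution. This proves the first inequality, and the second follows from Observation 1.

Suppose that $\lambda\ne0$ is a solution. Choose an inclusion-maximal node $Z$ that carries an ascent $i$ with $\lambda_i\neq0$. Every ascent in the support of $\lambda$ is then at $Z$, in $I(Z^-)\cup I(Z^+)$, or at a node disjoint from $Z$.

Fix an ascent $j=(Z,g')$ and let $\psi_\rho(j)>0$. By (3), equation (i) reduces to
$$\sum_{i\in I(Z^-)}\lambda_i\varphi_\rho(i)+\sum_{i\in I(Z^+)}\lambda_i\varphi_\rho(i)=0.$$
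The second sum is zero. If $\rho$ straddles $Z$, this is (ii). If not, $\varphi_\rho$ vanishes on one of the two index sets, and then both sums are zero. Multiplying by $\psi_\rho(j)$ and summing over $\rho$, we obtain from (2)
$$\sum_{i\in I(Z^+)}\lambda_i\bigl(1-|q_i\cap c_j|\bigr)=0.\tag{4}$$

Next consider (iii) for the trips $a\in Z^+$. Only ascents in $I(Z^+)$ or at $Z$ contribute. For $i\in I(Z^+)$, the whole core lies in $Z^+$. For $i$ at $Z$, we have $u_i\notin Z^+$, $K_i\cap Z^+=K_i^+$, and $v_i\in Z^+$. The equations for first elements therefore yield
$$\sum_{i\in I(Z^+)}\lambda_i=0\qquad\text{and}\qquad\sum_{i\in I(Z^+)}\lambda_i\,\chi(B(u_i))=0.$$
The equations for cores and last elements yield
$$\sum_{i\in I(Z^+)}\lambda_i\bigl(\chi(K_i)+\chi(F(v_i))\bigr)=-\sum_{i\text{ at }Z}\lambda_i\,\chi(q_i^+).$$
Substituting these identities into (4) and applying Lemma 3(b), we get
$$0=\sum_{i\text{ at }Z}\lambda_i\,|q_i^+\cap c_j|=\sum_{(Z,g)\in I:\ g\le g'}\lambda_{(Z,g)} .$$
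This holds for every ascent $(Z,g')$. Hence $\lambda$ vanishes on all ascents at $Z$, a contradiction. ∎

### 3.3 Packing Models

A point $v$ is *southeast* of $u$ if $v_1\ge u_1$ and $v_2\le u_2$. A finite set $Y\subseteq\mathbb Z^2$ is *closed* if, whenever $v\in Y$ is southeast of $u\in Y$, one can get from $u$ to $v$ by rightward and downward axis-parallel steps between points of $Y$.

We regard a set $Y\subseteq[p]^2$ as a track with unit headways, the point $a$ departing at $a_1$ and arriving at $a_2+p$. Two distinct points are then in conflict if and only if one is southeast of the other.

A *rising network* for $Y$ is a finite set of rightward horizontal arcs in the plane such that, for all $u\le v$ in $Y$, one can get from $u$ to $v$ by traversing arcs and by moving vertically upward. Let $\eta(Y)$ be the least number of arcs in a rising network.

**Lemma 5.** *Let $Y\subseteq[p]^2$ have $n\ge1$ points. Then $\eta(Y)\le2\,\mathrm{cd}(Y)+n$. If $Y$ is closed, then $\mathrm{xc}(Y)\le5n$.*

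*Proof.* In a smallest configuration digraph, every arc lies on an $st$-path. For a node $v$, let $\pi(v)$ be the componentwise maximum of $(0,0)$ and of all labels on $sv$-paths. Each arc $uv$ satisfies $\pi(u)\le\pi(v)$. If it is labeled $a$, then $\pi(u)\le a\le\pi(v)$.

At most two horizontal arcs, together with upward moves, thus lead from $\pi(u)$ to $\pi(v)$ through the label, if there is one. These arcs connect all pairs $a\prec b$. At most $n$ further arcs connect the points within each row. This proves the first claim.

The conflict graph is a comparability graph and hence perfect. So $P(Y)$ is described by the nonnegativity and clique inequalities, see Chvátal [1975]. For closed $Y$, we claim that it is the projection of the usual longest path system
$$
\begin{array}{ll}
0\le x_a\le z_a\le1&\forall a\in Y\\
z_a+x_b\le z_b&\text{if $b$ is the next point of $Y$ to the right in the row of $a$,}\\
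&\text{or the next point of $Y$ downward in the column of $a$.}
\end{array}
$$
Indeed, each clique lies on a path of such steps, so the system implies the clique inequalities. Conversely, given $x\in P(Y)$, let $z_a$ be the largest $x$-weight of a clique whose southeast end is $a$. There are at most $5n$ inequalities. ∎

It remains to find closed sets that need large rising networks.

**Lemma 6.** *There are arbitrarily large closed sets $Y$ with $\eta(Y)=\Omega(|Y|\log\log|Y|)$.*

*Proof.* Fix an integer $\kappa\ge4$. Call $Y\subseteq[p]^2$ *admissible* if it is closed, symmetric under exchange of the coordinates, and satisfies $p\ge\kappa$ and $n:=|Y|\ge\kappa p$. The grid $[\kappa]^2$ is admissible. From an admissible $Y$ we construct a larger admissible set $Y'$.

*Construction.* Let $d:=p+1$ and $L:=\kappa p$. For $r\in[p]$, let $\xi_1<\dots<\xi_m$ be the abscissas of the $m=m_r$ points in row $r$ of $Y$. Put $\xi_0:=0$ and $\xi_{m+1}:=d$. The set
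$$S_r:=\{(\xi_l,\xi_{l'}):0\le l,l'\le m+1,\ l+l'\in\{m+1,m+2\}\}$$
is a staircase of $2m+3$ points. It leads from $(0,d)$ to $(d,0)$ by alternating rightward and downward steps.

For $i,j\in[L]$, *cell* $(i,j)$ is the square $((i-1)d,id]\times((j-1)d,jd]$, and its *type* is $i+j-L$. Let $Y'$ be the union of the staircases $S_r+((i-1)d,(j-1)d)$ over all cells whose type $r$ lies in $[p]$. This set is symmetric.

The cells with fixed $i$ form a vertical strip, and those with fixed $j$ a horizontal strip. A strip with index at least $p$ contains every type in $[p]$, and we call it *complete*. There are at least $(1-1/\kappa)L$ complete strips in each direction.

*Size.* All points of a staircase except its two ends lie in its cell. Hence $n':=|Y'|$ satisfies
$$\tfrac32Ln\le(1-1/\kappa)L\cdot2n\le n'\le L(2n+3p)\le2Ln\Bigl(1+\frac3{2\kappa}\Bigr).\tag{5}$$
After a translation by $(1,1)$, the set $Y'$ lies in $[p']^2$, where $p':=Ld+1\le L(p+2)\le p^4$. Also $p'\ge\kappa$ and $n'\ge\frac32L\kappa p\ge\kappa p'$.

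*Closedness.* Let $u$ and $v$ lie on the staircases of cells $(i,j)$ and $(i',j')$, with $v$ southeast of $u$. We may assume $u_1<v_1$ and $u_2>v_2$. Then $i\le i'$ and $j\ge j'$.

Suppose that $i=i'$. Collapsing each staircase of this strip to a row maps it onto the corresponding row of $Y\cup(\{0,d\}\times[p])$, which is a closed set. Take a path between the images of $u$ and $v$. Each rightward step lifts to a walk along a staircase, and each downward step lifts to a vertical step, for any choice of preimages. So $u$ reaches $v$. The case $j=j'$ is symmetric.

If $i<i'$ and $j>j'$, walk from $u$ to the lower end of its staircase. The upper end of the staircase of $v$ is southeast of this point. The ends of all staircases form the set
$$\{(ad,bd):a,b\in\mathbb Z,\ a,b\le L,\ L\le a+b\le L+p-1\}.$$
This band is closed, because $p\ge2$ lets us always increase $a$ or decrease $b$ without violating the bounds on $a+b$. So $u$ again reaches $v$. Thus $Y'$ is admissible.

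*Long arcs.* Take a rising network for $Y'$. Call an arc *short* if its ends lie in the same cell, and *long* otherwise. In a complete horizontal strip, collapse the cell of type $r$ to column $r$. This contracts the short arcs. The staircase points $(\xi_l,\xi_{m+1-l})$, $l\in[m]$, map onto a copy of the transpose of $Y$, which equals $Y$.

Two comparable points of this copy in different columns have comparable preimages, and a rising path between these stays in the strip. The long arcs of the strip therefore map to a rising network for $Y$. There are at least $\eta(Y)$ of them.

*Short arcs.* In a complete vertical strip, collapse the cell of type $r$ to row $r$. In the same way, the images of the short arcs connect all comparable points in different rows of a copy of $Y$.

Let $G_r$ be the undirected multigraph whose edges are the short arcs in the cell of type $r$, and whose vertices are $\xi_1,\dots,\xi_m$ and the abscissas of the ends of these arcs. Here coordinates are relative to the cell. The graph has two connected subgraphs that contain $\xi_1,\dots,\xi_m$, provided that $m\ge1$ and $r<p$.

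- The first consists of the arcs leading along the horizontal steps from $(\xi_{l-1},\xi_{m+2-l})$ to $(\xi_l,\xi_{m+2-l})$, $l=2,\dots,m$. It exists for $r=p$ as well.
- The second consists of the arcs on paths from the outer corners $(\xi_l,\xi_{m+2-l})$, $l\in[m]$, to $(d,d)$. This last point lies in the band of staircase ends because $r<p$.

These subgraphs are edge-disjoint, since the tail of an arc on a horizontal step is not greater than or equal to any outer corner. Two edge-disjoint connected graphs with at least $m$ common vertices have a union of cyclomatic number at least $m-1$. Hence $G_r$ has cyclomatic number at least $m_r-1$ for all $r<p$.

For each $r\in[p]$, replace the arcs of each component of $G_r$ by one path through its vertices in row $r$, from left to right. This preserves all connections. By the first subgraph, it also connects the points within each row of $Y$. The result is a rising network for $Y$, and the number of arcs has dropped by the sum of the cyclomatic numbers. The strip therefore contains at least
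$$\eta(Y)+\sum_{r<p}(m_r-1)\ge\eta(Y)+n-2p\ge\eta(Y)+n/2$$
short arcs.

*Iteration.* Adding long and short arcs gives $\eta(Y')\ge(1-1/\kappa)L\,(2\eta(Y)+n/2)$. With (5),
$$\frac{\eta(Y')}{|Y'|}\ge\Bigl(1-\frac3\kappa\Bigr)\Bigl(\frac{\eta(Y)}{|Y|}+\frac14\Bigr).$$
Apply the construction $\kappa$ times, starting from the grid. The final set $Y$ satisfies
$$\frac{\eta(Y)}{|Y|}\ge\frac\kappa4\Bigl(1-\frac3\kappa\Bigr)^\kappa\ge\frac\kappa{1024}\qquad\text{and}\qquad\kappa^2\le|Y|\le\kappa^{2\cdot4^\kappa}.$$
Hence $\log\log|Y|=O(\kappa)$, and the claim follows. ∎

## 4 Model Comparison

We first compare the models in the worst case. Fix headways $\alpha,\beta$ and integers $1\le k\le N$. Let $\sigma:=\max\{\alpha,\beta\}$, $h:=\lfloor\log k\rfloor$, and $M:=2^h$. For $0\le j<M$, let $\mathrm{rev}(j)$ be the number obtained by reversing the $h$ binary digits of $j$; this is Wilber's bit-reversal permutation. Consider the trips
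$$\sigma\cdot\bigl(bM+j,\ bM+M+\mathrm{rev}(j)\bigr),\qquad 0\le b<\lfloor N/M\rfloor,\quad 0\le j<M.$$
They form a slotted track $A'$ with between $N/2$ and $N$ trips and at most $k$ running times.

Choose an arrival tree that first separates the different values of $b$ and then halves each block. At each node within a block, the trips alternate between the lower and the upper child, starting with the lower one. The tree thus has at least $|A'|h/2$ ascents, and Lemma 4 gives $\mathrm{xc}(A')\ge Nh/20$.

Extend each trip to a window, and add windows with one of the same running times until there are $N$. The window lengths can be prescribed arbitrarily. By Observation 1, the extension complexity does not decrease. Together with Lemma 1, this proves the first main result.

**Theorem 2.** *Consider tracks without overtaking, with constant headways $\alpha,\beta\ge1$, whose $n$ trips form $N$ windows and have at most $k\le N$ running times.*

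- *Every such track has a configuration digraph with $O(n+N\log k)$ arcs.*
- *For all $\alpha,\beta,N,k$ and all window lengths, there is such a track for which every extended formulation of $P(A)$ has at least $\max\{n,\,N\lfloor\log k\rfloor/20\}$ inequalities.*

*In particular, the largest extension complexity of the stable set polytope of a permutation graph on $n$ vertices is $\Theta(n\log n)$.*

The order $n\log n$ also holds on average. For a uniformly random permutation, a node $Z$ of a balanced arrival tree has $|Z^-||Z^+|/|Z|\ge(|Z|-1)/4$ ascents in expectation. The sizes of the inner nodes sum to at least $n\log n$. By Lemma 4 and Theorem 2, the expected extension complexity is $\Theta(n\log n)$.

We now compare the models on individual tracks. Lemmas 2 and 4 bound $\mathrm{cd}(A)$ from above and $\mathrm{xc}(A)$ from below in terms of the same quantity. Lemmas 5 and 6 show that the remaining gap does occur.

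**Theorem 3.** *Let $A$ be a slotted track with $n\ge4$ trips and let $T$ be a balanced arrival tree. Then*
$$\frac{n+W(T)}6\le\mathrm{xc}(A)\le\mathrm{cd}(A)=O\bigl((n+W(T))\log\log n\bigr),$$
*and a configuration digraph with $O(\mathrm{xc}(A)\log\log n)$ arcs can be built in polynomial time. The order of this factor is best possible: there are arbitrarily large tracks with unit headways for which*
$$\mathrm{xc}(A)\le5n\qquad\text{and}\qquad\mathrm{cd}(A)=\Omega(n\log\log n).$$
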